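# A Two-Inequality Proof That the Generalized Variant SVM Converges to the Standard SVM

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized variant support vector machine (GVSVM) adds the penalty $b^2/(2t)$ on the bias to the objective of the support vector machine (SVM). Mohammadi, Mousavi, and Effati showed that its solution and optimal value approach those of the SVM as $t\to\infty$. We prove this with two inequalities. A midpoint comparison controls the weight vector. The bias is then controlled by the fact that the total hinge loss has integer slopes in $b$. The convergence proof uses no nets, subsequences, compactness, or multipliers, and it applies unchanged to kernels. It does not require a unique SVM solution: the limit is always the solution of least absolute bias. A separate argument gives sharp error bounds of order $1/t$.**

***Index Terms*—Bias term, convergence rate, generalized variant SVM (GVSVM), hinge loss, support vector machine (SVM), Tikhonov regularization.**

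## I. Introduction

The support vector machine classifies data by an affine function, and it penalizes the linear part of that function but not its constant term. Let $x_1,\dots,x_l$ lie in a real Hilbert space, which may be $\mathbb R^n$ or the feature space of a kernel. Given labels $y_i\in\{-1,1\}$ and a constant $c>0$, the standard SVM is

$$
\begin{aligned}
P_\infty:\quad \min_{w,b,\xi}\ &\tfrac12\|w\|^2+c\sum_{i=1}^l\xi_i\\
\text{s.t. }\ &y_i(\langle w,x_i\rangle+b)\ge 1-\xi_i,\quad \xi_i\ge0,\quad i=1,\dots,l.
\end{aligned}\tag{1}
$$

The unpenalized bias $b$ produces an equality constraint in the dual. Mangasarian and Musicant [1] removed this constraint by adding $b^2/2$ to the objective, at the price of changing the classifier. It is a familiar remark that rescaling makes the extra penalty as weak as desired; see, for example, Jaggi [2]. Mohammadi, Mousavi, and Effati [3] studied the resulting problem $P_t$, the GVSVM, in which $b^2/(2t)$ is added to the objective of (1). Their main theorem [3, Th. 3] states that the solution and optimal value of $P_t$ converge to those of $P_\infty$.

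Their proof uses monotone nets, variational inequalities, and uniqueness of the SVM solution, although Burges and Crisp [4] showed that the optimal bias need not be unique. The shortest earlier route known to us is the general compactness argument for Tikhonov regularization [5], which extracts cluster points and identifies them. We estimate the errors directly instead.

The contributions are the following.

1) The convergence theorem is proved by two elementary inequalities.
2) The same proof covers infinite-dimensional feature spaces and nonunique biases.
3) Error bounds of order $1/t$ are obtained with the best possible constants.

Section II fixes the notation, and Section III contains the whole convergence proof. Sections IV and V give the sharp rate and an example. Section VI compares the proof with earlier ones, and Section VII concludes.

## II. Generalized Variant SVM

### A. Formulation

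For fixed $(w,b)$, the optimal slacks in both problems are

$$
\xi_i(w,b)=\max\{0,\ 1-y_i(\langle w,x_i\rangle+b)\}.
$$

Hence $P_\infty$ and $P_t$, for $t>0$, amount to minimizing

$$
F(w,b)=\tfrac12\|w\|^2+c\sum_{i=1}^l\xi_i(w,b)
\qquad\text{and}\qquad
F_t(w,b)=F(w,b)+\frac{b^2}{2t},
$$

respectively. Write $F^*=\min F$ and $R=\max_i\|x_i\|$.

*Remark 1:* The statement of [3, Th. 3] takes the minimizers as given. They exist for the usual reason. Projecting $w$ onto the span of the data increases neither objective, and comparison with $(0,0)$ allows us to assume $\|w\|^2\le 2cl$. Clipping $b$ to $|b|\le 1+R\sqrt{2cl}$ then increases no term. What remains is a continuous function on a compact set.

### B. Limiting Solution

Let $w^*$ be the weight vector of an SVM solution, and put

$$
h(b)=F(w^*,b).
$$

Each $\xi_i(w^*,\cdot)$ has slopes $0$ and $-y_i$. Therefore **$h$ is convex and piecewise linear, and its slopes are integer multiples of $c$.**

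The minimizers of $h$ form a closed interval. Let $b^*$ be its point nearest to $0$, and let $\xi^*=\xi(w^*,b^*)$. Then $(w^*,b^*,\xi^*)$ solves (1). When (1) has only one solution, as is presumed in [3], it is this one.

## III. Convergence of the GVSVM Solution

*Theorem 1:* For each $t>0$, let $(w_t,b_t,\xi_t)$ solve $P_t$. Then, as $t\to\infty$,

$$
(w_t,b_t,\xi_t)\to(w^*,b^*,\xi^*)\qquad\text{and}\qquad \min F_t\to F^*.
$$

*Proof:* By convexity of the hinge terms and the parallelogram law, the value of $F$ at the midpoint of $(w_t,b_t)$ and $(w^*,b^*)$ is at most $\frac12(F(w_t,b_t)+F^*)-\frac18\|w_t-w^*\|^2$. It is also at least $F^*$. Together with $F_t(w_t,b_t)\le F_t(w^*,b^*)$, this gives

$$
\tfrac14\|w_t-w^*\|^2\ \le\ F(w_t,b_t)-F^*\ \le\ \frac{b^{*2}-b_t^2}{2t}.\tag{2}
$$

Thus $|b_t|\le|b^*|$, $w_t\to w^*$, and both $F(w_t,b_t)$ and $F_t(w_t,b_t)$ tend to $F^*$.

Every point strictly between $b_t$ and $b^*$ is nearer to $0$ than $b^*$ is, so it does not minimize $h$. The slopes of the convex function $h$ there are therefore nonzero, of one sign, and at least $c$ in absolute value. Hence

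$$
c\,|b_t-b^*|\ \le\ F(w^*,b_t)-F^*.\tag{3}
$$

The right side differs from $F(w_t,b_t)-F^*$ by at most $\frac12\big|\|w_t\|^2-\|w^*\|^2\big|+clR\|w_t-w^*\|$, so it tends to $0$. Thus $b_t\to b^*$, and $\xi_t=\xi(w_t,b_t)\to\xi^*$ by continuity. ■

The left inequality in (2) holds for every $(w,b)$ in place of $(w_t,b_t)$. So all SVM solutions share the weight vector $w^*$, and the limit is the SVM solution of least absolute bias.

The bias formula of [3] follows at once.

*Corollary 1:* If $u_t$ is any solution of the Lagrangian dual of $P_t$, then

$$
b^*=\lim_{t\to\infty}\ t\sum_{i=1}^l u_{t,i}\,y_i .
$$

*Proof:* Restricted to the span of the data, $P_t$ is a convex quadratic program with a strictly feasible point. By strong duality, its solution minimizes the Lagrangian at any optimal multipliers. The terms of the Lagrangian containing $b$ are $b^2/(2t)-b\sum_i u_{t,i}y_i$, so $b_t=t\sum_i u_{t,i}y_i$. Now apply Theorem 1. ■

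## IV. Rate of Convergence

This section is not needed for Theorem 1. It shows that the integer slopes also determine how large $t$ has to be.

*Theorem 2:* If $t>|b^*|/c$, then

$$
\|w_t-w^*\|\le\frac{R\,|b^*|}{t},\qquad |b_t-b^*|\le\frac{R^2|b^*|}{t}.\tag{4}
$$

*Proof:* Negating all labels negates the optimal pairs $(w,b)$, so we may assume $b^*\ge0$. Put $d=\|w_t-w^*\|$ and $e=b^*-b_t$.

Move each of $(w_t,b_t)$ and $(w^*,b^*)$ a fraction $\lambda\in[0,1]$ of the way toward the other. Evaluate $F_t$ at the first point and $F$ at the second. The sum of these values does not decrease, by optimality, while the sum of their hinge terms does not increase, by convexity. So the sum of their quadratic terms has nonnegative derivative at $\lambda=0$. That derivative is $-d^2+b_te/t$, and hence

$$
t\,d^2\le b_t\,e.\tag{5}
$$

In particular $b_t(b^*-b_t)\ge0$, so $0\le b_t\le b^*$.

We claim that $e\le Rd$. Suppose not. Then $b^*>0$, so $b^*$ is the smallest minimizer of $h$, and the left slope of $h$ at $b^*$ is at most $-c$. Moreover,

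$$
\langle w_t,x_i\rangle+b_t<\langle w^*,x_i\rangle+b^*\qquad\text{for every } i.
$$

The right slope of a convex function at one point is at most its left slope at any larger point. Applying this to each hinge term and summing shows that the right slope of $F(w_t,\cdot)$ at $b_t$ is at most $-c$. The right slope of $F_t(w_t,\cdot)$ at $b_t$ is then at most $-c+b^*/t<0$, which contradicts optimality.

So $e\le Rd$, and (5) gives $td^2\le b^*Rd$. Both bounds in (4) follow. ■

For the Gaussian kernel, $R=1$. Once $t>|b^*|/c$, the error in the bias is therefore at most a fraction $1/t$ of $|b^*|$, whatever the number of samples.

## V. Toy Example

On the real line, take $c=1$, $(x_1,y_1)=(1,1)$, and $(x_2,y_2)=(2,-1)$. Then

$$
\begin{aligned}
F(w,b)&=\tfrac12w^2+\max\{0,1-w-b\}+\max\{0,1+2w+b\}\\
&\ge\tfrac12w^2+w+2\ \ge\ \tfrac32,
\end{aligned}
$$

with equality throughout exactly when $w=-1$ and $1\le b\le2$. The SVM solution is thus not unique, and $(w^*,b^*)=(-1,1)$.

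To solve $P_t$, put $\theta=(t+3)/(t+4)\in[0,1]$. Then

$$
F_t(w,b)\ge\tfrac12w^2+\frac{b^2}{2t}+(1-w-b)+\theta(1+2w+b).
$$

The right side has the unique minimizer

$$
w_t=-\frac{t+2}{t+4},\qquad b_t=\frac{t}{t+4}.
$$

Equality holds there, because $1-w_t-b_t>0$ and $1+2w_t+b_t=0$. So this point minimizes $F_t$.

The two errors are $2/(t+4)$ and $4/(t+4)$, while the bounds in (4) are $2/t$ and $4/t$. Neither bound can therefore be improved by a constant factor. The example also shows that the GVSVM may differ from the SVM at every finite $t$.

## VI. Discussion

### A. Comparison With Other Proofs

The proof in [3] first shows that $b_t^2$ is monotone and bounded. It then identifies a limit through two variational inequalities, appeals to uniqueness, determines the sign of $b_t$, and treats $w_t$ and $\xi_t$ by further nets. None of these steps is needed here.

The Tikhonov argument [5], specialized to Theorem 1, has five steps.

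1) Compare $F_t(w_t,b_t)$ with $F_t(w^*,b^*)$.
2) Show by a midpoint argument that the SVM solution of least absolute bias is unique.
3) Bound $(w_t,b_t)$ and extract convergent subsequences. For kernels, this needs weak compactness or a reduction to finite dimension.
4) Pass to the limit to show that every cluster point is an SVM solution of least absolute bias.
5) Deduce convergence of the whole family from uniqueness of the cluster point.

Inequality (2) uses only the ingredients of steps 1 and 2. The one-variable inequality (3) replaces steps 3–5, and it gives an explicit estimate where they give none. The price is generality. The compactness argument applies to general convex losses, whereas (3) relies on the hinge loss being piecewise linear.

### B. Origin of the Ingredients

The right half of (2) is the standard Tikhonov comparison, and the left half is the standard growth estimate from strong convexity. Inequality (3) is a one-dimensional instance of a weak sharp minimum in the sense of Burke and Ferris [6]. The count of active hinge terms behind it also underlies the uniqueness criterion of Burges and Crisp [4].

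Inequality (5), reproved above, corresponds to [3, eq. (16)]. Molitor, Needell, and Ward [7, Sec. 6.5] noted a bound of the form $|b-b^*|\le R\|w-w^*\|$ for an explicit bias estimate in the hard-margin setting. What this paper adds is the use of integer slopes to obtain Theorem 1 directly, together with the bounds (4), which we have not seen elsewhere.

## VII. Conclusion

The convergence of the GVSVM to the standard SVM rests on two facts: the SVM objective is strongly convex in the weight vector, and its nonzero slopes in the bias have magnitude at least $c$. These facts identify the limit as the SVM solution of least absolute bias, and they yield the sharp rate $1/t$.

## References

[1] O. L. Mangasarian and D. R. Musicant, "Successive overrelaxation for support vector machines," *IEEE Trans. Neural Netw.*, vol. 10, no. 5, pp. 1032–1037, 1999.

[2] M. Jaggi, "An equivalence between the Lasso and support vector machines," arXiv:1303.1152, 2013.

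[3] M. Mohammadi, S. H. Mousavi, and S. Effati, "Generalized variant support vector machine," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 51, no. 5, pp. 2798–2809, 2021.

[4] C. J. C. Burges and D. J. Crisp, "Uniqueness of the SVM solution," in *Advances in Neural Information Processing Systems*, vol. 12, 2000, pp. 223–229.

[5] H. Attouch, "Viscosity solutions of minimization problems," *SIAM J. Optim.*, vol. 6, no. 3, pp. 769–806, 1996.

[6] J. V. Burke and M. C. Ferris, "Weak sharp minima in mathematical programming," *SIAM J. Control Optim.*, vol. 31, no. 5, pp. 1340–1359, 1993.

[7] D. Molitor, D. Needell, and R. Ward, "Bias of homotopic gradient descent for the hinge loss," arXiv:1907.11746, 2019.
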